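# Screening Along the Path of Overlapping Group Lasso with Two Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Screening rules for overlapping group lasso are applied anew at each value of the regularization parameter. We ask how often the set of groups that must be kept can change when samples are few, and whether a group can be tested once for the whole path. With two samples and $m$ disjoint groups, there are $O(m^2)$ changes and the test takes polynomial time. We show that overlap destroys both properties. With two samples, one path can visit $2^{m/2-1}$ different sets of groups, and it is NP-hard to decide whether a given group is ever selected. With $J$ features and groups of size five, each feature lying in at most two groups, the worst-case number of changes is $2^{\Theta(J)}$. This is the same order as with arbitrarily many samples. Even tree-structured groups can produce $m^{\Omega(\log m)}$ different sets with two samples.

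## 1. Introduction

We study how the output of an ideal screening rule depends on $\lambda>0$ in the problem

$$
\min_{\beta}\ \tfrac12\|y-X\beta\|_2^2+\lambda\,\Omega(\beta),\qquad \Omega(\beta)=\sum_{g\in\mathcal G}w_g\|\beta_g\|_2 . \tag{1.1}
$$

Here $X\in\mathbb R^{N\times J}$, the family $\mathcal G$ consists of $m$ groups covering the features, $n_g=|g|$, and $w_g=\sqrt{n_g}$. Define the *survivor set*

$$
\mathcal T(\lambda)=\{g:\ \beta_g\ne0\text{ in some solution of (1.1)}\}.
$$

A rule that is safe for all solutions must keep these groups, and an ideal rule keeps no others. The *number of pieces* of the path is the least number of intervals, possibly single points, into which $(0,\infty)$ can be split with $\mathcal T$ constant on each.

Lee and Xing (2014) extended dual polytope projection (DPP; Wang et al., 2013) to (1.1). They test each group with the help of the groups included in it, and repeat the test along a grid of values of $\lambda$. Later work includes rules for trees (Wang and Ye, 2015) and certificates for general overlaps (Bai, Poon and Liang, 2026). The motivating regime is $N\ll J$. There the dual solution moves in a low-dimensional space, and one might expect a short list of survivor sets to describe the whole path.

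Long paths are known for support vector machines (Gärtner, Jaggi and Maria, 2012) and for lasso, where Mairal and Yu (2012) obtained $(3^J+1)/2$ segments with $N=J$. Sharma (2026) turned the latter construction into a hardness result for tuning $\lambda$ on validation data. For lasso, a growing $N$ is necessary, since a polytope with $2J$ facets has polynomially many faces in fixed dimension.

In this paper, we show that overlaps can play the role of the additional samples. The key idea is that two samples suffice to supply one real input, the slope of the dual solution, on which overlapping groups can compute. Our contributions, all for $N=2$, are the following.

1. A path can have $2^{m/2-1}$ different survivor sets, and deciding whether a group ever survives is NP-hard (Theorems 1 and 2).
2. With groups of size five, one group can enter and leave $2^{\Omega(J)}$ times. This order cannot be exceeded for any $N$ when the overlap is bounded (Theorem 3).
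3. Inclusive overlaps alone, the kind that the rule of Lee and Xing uses, allow $m^{\Omega(\log m)}$ different survivor sets (Theorem 4).

The first construction borrows the use of complementary digits and rapidly decreasing scales from the lower bound for parametric minimum cuts (Carstensen, 1983; Mulmuley, 1999). Sugishita and Carvalho (2025) also encode truth assignments in the digits of one parameter, for bilevel linear programs. The other two constructions rely on the curvature of the Euclidean norm.

**Notation.** A group is *active* in a solution $\beta$ if $\beta_g\neq0$. We write $\mathbb B_g$ for the Euclidean unit ball of vectors supported on $g$, $\Omega^*$ for the dual norm, and $e_1,e_2$ for the standard basis of $\mathbb R^2$. A feature is *private* if it belongs to one group only.

## 2. Background: The Dual Path of Group Lasso

The unit ball of $\Omega^*$ is $\sum_g w_g\mathbb B_g$. The dual solution $\theta^*(\lambda)$ is the projection of $y/\lambda$ onto

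$$
F=\{\theta:\ \Omega^*(X^T\theta)\le1\},
$$

so it is continuous in $\lambda$. Put $c=X^T\theta^*$. The KKT conditions are

$$
y-X\beta=\lambda\theta^*,\qquad c=\sum_g\xi^g,\qquad \xi^g\in w_g\mathbb B_g,\qquad \xi^g=w_g\frac{\beta_g}{\|\beta_g\|_2}\ \text{ if }\beta_g\ne0. \tag{2.1}
$$

We first record what they give without overlaps.

**Proposition 1.** *For $N=2$ and disjoint groups, the path has $O(m^2)$ pieces. For rational data, one can decide in polynomial time whether a given group ever survives.*

*Proof.* Let $Q_g=X_gX_g^T/n_g$, so that $F=\{\theta:\theta^TQ_g\theta\le1\text{ for all }g\}$. By (2.1), solutions correspond to representations

$$
y-\lambda\theta^*=\sum_g s_gQ_g\theta^*,\qquad s_g\geq0,
$$

that use only tight constraints. The active groups are those with $s_g>0$.

Two different matrices $Q_g$ are simultaneously tight at no more than four points. The dual path occupies each of these $O(m^2)$ points on at most one interval of $\lambda$, because normal cones are convex. On this interval, $y-\lambda\theta^*$ moves along a line within a fixed cone. The survivors are the generators in the smallest face containing it, which gives at most three pieces. Outside these intervals, and below the value $\lambda_{\max}$ at which the solution becomes zero, all tight groups have the same matrix. They all survive, and their set is locally constant.

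The cone is planar and pointed. Hence, if $g$ survives, increasing $s_g$ as far as possible leaves a representation with at most one other group $h$. For each $h$, the existence of such a representation is a polynomial system of bounded degree in the five unknowns $\lambda,\theta_1,\theta_2,s_g,s_h$. Systems in a fixed number of real unknowns are decidable in polynomial time (Basu, Pollack and Roy, 2006). ∎

## 3. Overlapping Group Lasso with Two Samples

In §3.1 we give conditions for a group to be active and show how to control the dual path. We treat general overlaps in §3.2, small groups in §3.3, and inclusive groups in §3.4. All examples have $y=(1,1)^T$.

### 3.1. Conditions for Zero and Nonzero Groups

Part (a) below is the analogue for (1.1) of the zero-group test of Yuan, Liu and Ye (2011).

**Lemma 1.** *Let $\beta$ be a solution.*

*(a) If $g$ is active, then $\sum_{j\in g,\ \beta_j\ne0}c_j^2\ge w_g^2$. Every nonzero $\beta_j$ has the sign of $c_j$.*

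*(b) If $g$ is inactive, then $\sum c_j^2\le w_g^2$, where the sum runs over the $j\in g$ whose other groups are all active.*

*Proof.* If $\beta_j\neq0$, every $\xi^h_j$ with $h\ni j$ has the sign of $\beta_j$. Hence $|\xi_j^g|\le|c_j|$, which gives (a). For the features in (b), we have $\beta_j=0$, so $\xi^h_j=0$ for $h\ne g$ and $c_j=\xi^g_j$. ∎

In particular, a zero column has a zero coefficient. Given an example with unit weights, we may therefore pad all groups to a common size $n_0$ with private zero columns and multiply $X$ by $\sqrt{n_0}$. This gives an example with weights $\sqrt{n_g}$ and the same survivor sets. We use unit weights in Appendices A and B.

If $F$ has a nearly flat side, the dual path sweeps along it.

**Lemma 2.** *Let $y=(1,1)^T$ and $0<\delta\le0.01$. Suppose that $|\theta_1|\le1$ on $F$ and that $\Omega^*(X^T(1,t)^T)\le1+\delta$ for $0\le t\le5$. Then, for $\mu\in[1,4]$, the point $\theta=\theta^*(1/\mu)$ and its slope $t=\theta_2/\theta_1$ satisfy*

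$$
1-\delta\le\theta_1\le1,\qquad |t-\mu|\le4\sqrt\delta .
$$

*Every finite increasing sequence of slopes in $[2,3]$ is attained at increasing values of $\mu\in(1,4)$. For $\mu>1$, we have $\theta\in\partial F$ and all solutions are nonzero.*

*Proof.* The point $(1-\delta,\mu)$ lies in $F$, so

$$
(\mu-\theta_1)^2+(\mu-\theta_2)^2\le(\mu-1+\delta)^2 .
$$

Since $\theta_1\le1$, this gives $\theta_1\ge1-\delta$ and $(\mu-\theta_2)^2\le7\delta$. Thus $|t-\mu|\le(\sqrt{7\delta}+4\delta)/0.99\le4\sqrt\delta$. The slope moves continuously from at most $1.4$ to at least $3.6$. Finally, $\mu y\notin F$ for $\mu>1$. ∎

### 3.2. Screening for the Whole Path

Suppose that two groups share a feature with a small column. By Lemma 1, this feature counts towards the threshold of the second group exactly when the first is active. A group can thus serve as a threshold gate. Two gates per digit suffice to read the digits of the slope.

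**Theorem 1.** *For every $n\geq1$, there is a rational instance with $N=2$ and $m=2n+2$, each feature lying in at most two groups, for which $\mathcal T(\lambda)$ takes at least $2^n$ values.*

There are at most $2^m$ values for any $N$. Further gates can evaluate a Boolean formula on the digits.

**Theorem 2.** *For rational instances with $N=2$, each feature lying in at most two groups, both of the following problems are NP-hard:*

*(a) decide whether a given group survives for some $\lambda>0$;*

*(b) given one validation sample, decide whether some solution on the path has smaller squared prediction error than $\beta=0$.*

*Proof of Theorems 1 and 2.* See Appendix A.

**Remark.** Lee and Xing observe that duplicating features does not convert (1.1) into a nonoverlapping problem. By Proposition 1 and Theorem 1, any nonoverlapping problem with two samples whose survivor sets determine those of (1.1) needs $2^{\Omega(m)}$ groups in the worst case.

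### 3.3. Groups of Bounded Size

Theorem 1 uses on the order of $n^2$ features. To obtain a bound exponential in $J$, we compute with the norms of active groups. We arrange the groups in layers of two. Each layer forms, approximately, a quadratic mean and a harmonic mean of the preceding two norms. The ratio of these means has an interior minimum as a function of the ratio of the inputs. Each layer therefore doubles the number of oscillations.

**Theorem 3.** *For every $n\ge1$, there is an instance with $N=2$ and $J=12n+26$, in which all groups have size five and each feature lies in at most two groups, with the following property. At some values $\lambda_0>\dots>\lambda_{2^n}$, one fixed group is alternately zero in every solution and nonzero in every solution.*

*Conversely, for any $N$ and any groups, the path has $2^{O(\sum_g n_g)}$ pieces.*

*Proof.* See Appendix B.

When each feature lies in at most two groups, $\sum_gn_g\le2J$. The worst case is then $2^{\Theta(J)}$ for every $N\ge2$.

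### 3.4. Inclusive Groups

Suppose that $\mathcal G$ is a tree: any two groups are nested or disjoint, and a root $o$ contains all features. The statistic of Lee and Xing is

$$
b_g=\operatorname{dist}\Big(c_g,\ \sum_{h\subsetneq g}w_h\mathbb B_h\Big).
$$

Call a feature of $g$ its *own* if it lies in no child of $g$. Squared distances add over disjoint coordinates. Adding a ball of radius $w$ to a convex set changes a distance $b$ to $(b-w)_+$. We obtain the usual tree recursion (Jenatton et al., 2011):

$$
b_g^2=\sum_{j\text{ own}}c_j^2+\sum_{h\text{ child of }g}(b_h-w_h)_+^2,\qquad F=\{\theta:b_o\le w_o\}, \tag{3.1}
$$

where $c=X^T\theta$. For a nonzero solution and a child $g$ of the root,

$$
g\text{ active}\ \Rightarrow\ b_g\ge w_g,\qquad g\text{ inactive}\ \Rightarrow\ b_g\le w_g. \tag{3.2}
$$

The first implication is the screening condition of Lee and Xing. It follows from

$$
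\sum_{h\subseteq g}w_h\|\beta_h\|_2\le c_g^T\beta_g\le\sum_{h\subsetneq g}w_h\|\beta_h\|_2+b_g\|\beta_g\|_2 .
$$

The second holds because the root is active, so $\xi^o$ vanishes on an inactive $g$.

The previous constructions use a computed value in several places, which a tree cannot do without copying a subtree. Moreover, (3.1) is monotone in each child. Nevertheless, three copies of a subtree and $O(D^2)$ further groups suffice to multiply the number of oscillations by any even $D$.

**Theorem 4.** *For all sufficiently large $m$, there is a tree-structured instance of (1.1) with $N=2$, at most $m$ groups and at most $2m$ features, for which $\mathcal T(\lambda)$ takes at least $m^{(\log_2m)/13}$ values.*

*Proof.* See Appendix C.

## 4. Conclusion

With disjoint groups, two samples force a short path that can be screened as a whole. With overlaps, the path can be exponentially long. Unless P = NP, no polynomial-time safe rule discards every group that stays zero along it. Inclusion alone already makes the number of survivor sets superpolynomial.

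These are worst-case results with very small margins. The data in Theorems 1 and 2 have polynomial bit length, but we claim no such bound in Theorems 3 and 4. We leave open whether trees admit exponentially long paths with a fixed number of samples.

## Appendix A. Proof of Theorems 1 and 2

Consider gates $v=1,\dots,K$ with *margins*

$$
M_v=p_v+q_vt+\sum_{u<v}a_{uv}^2\sigma_u,
$$

where $p_v,q_v,a_{uv}$ are rational and $\sigma_u\in\{0,1\}$.

**Lemma 3.** *Given a rational $\eta\in(0,1]$, one can construct in polynomial time a rational instance with one group per gate and two further groups, each feature lying in at most two groups, such that the following holds. For any $\lambda$ and any solution, let $\sigma_v$ indicate whether gate $v$ is active, and let $t$ be the slope of $\theta^*$.*

*(i) If $\sigma_v=1$, then $t$ is finite and $M_v\ge-\eta$.*

*(ii) If $\mu=1/\lambda\in[2,3]$, then $|t-\mu|\le\eta$, and $\sigma_v=0$ implies $M_v\le\eta$.*

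*Proof.* Choose an integer $B\ge K$ with

$$
B\ge|p_v|+16|q_v|+\sum_{u<v}a_{uv}^2+\sum_{u>v}a_{vu}^2\quad\text{for all }v .
$$

Set $\rho=\eta/(4B)$ and $\epsilon_v=\rho^{2(K+v)}$, so that $B\epsilon_v\le1/256$. Call the two further groups the root and the guard. The features are as follows.

| Feature | Column | Groups |
|---|---|---|
| root feature | $e_1$ | root |
| guard feature | $e_2/8$ | guard |
| bias of $v$ | $e_1+\frac{\epsilon_v}2(p_ve_1+q_ve_2)$ | root, $v$ |
| link from $u$ to $v>u$ | $\sqrt{\epsilon_v}\,a_{uv}e_1$ | $u$, $v$ |

All entries are rational and have polynomial length. Padding to a square size preserves this. The private features give $|\theta_1|\le1$ and $|\theta_2|\le8$ on $F$.

(i) The links of $v$ contribute at most $B\epsilon_v$ to $\sum_jc_j^2$. By Lemma 1(a), an active gate therefore has a nonzero bias coefficient, and so the root is active too. If $|\theta_1|\le1/2$, the whole sum is at most $(1/2+B\epsilon_v)^2+B\epsilon_v<1$. Hence $|\theta_1|>1/2$ and $|t|\le16$.

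Links from inactive gates have zero coefficients, and outgoing links contribute at most $B\rho^2\epsilon_v$. Lemma 1(a) now gives

$$
1\le\Big(1+\frac{\epsilon_v}2(p_v+q_vt)\Big)^2+\epsilon_v\sum_{u<v}a_{uv}^2\sigma_u+B\rho^2\epsilon_v\le1+\epsilon_v(M_v+2B^2\rho^2).
$$

Thus $M_v\ge-\eta^2/8$.

(ii) For $0\le t\le5$, split $X^T(1,t)^T$ among the groups. The guard takes its feature. Gate $v$ takes its incoming links and the amount $1-B\epsilon_v$ of its bias. These parts have norm at most one. The root takes its feature and the remaining part of each bias, which has absolute value at most $2B\epsilon_v$. The norm of its part is at most $1+\delta$, where

$$
\delta=2B^3\epsilon_1^2=2B^3\rho^4\epsilon_K\le\eta^4\epsilon_K/128 .
$$

By Lemma 2, the slope of $\theta^*$ satisfies $|t-\mu|\le\eta$, and $\beta\ne0$. The guard is inactive because $|\theta_2|<8$. So the root or a gate is active, and in either case the root is active. For an inactive gate, Lemma 1(b) yields $(1-\delta)^2(1+\epsilon_vM_v)\le1$. Hence $M_v\le3\delta/\epsilon_v\le\eta$. ∎

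**Reading the digits.** Take $\eta=4^{-n}/20$ and gates $1^+,1^-,\dots,n^+,n^-$ with

$$
M_{i^+}=(t-2)-\sum_{k<i}4^{-k}(1-\sigma_{k^-})-\tfrac34\,4^{-i},\qquad
M_{i^-}=-(t-2)+\sum_{k<i}4^{-k}\sigma_{k^+}+\tfrac12\,4^{-i}.
$$

For $z\in\{0,1\}^n$, let $\mu=2+\sum_kz_k4^{-k}$. We claim that every solution at $\lambda=1/\mu$ has $\sigma_{i^+}=z_i$ and $\sigma_{i^-}=1-z_i$.

Suppose that this holds for $k<i$, and put $R=\sum_{k\ge i}z_k4^{-k}$. The two margins are within $\eta$ of $R-\frac344^{-i}$ and $\frac124^{-i}-R$. We have $R\ge4^{-i}$ if $z_i=1$, and $R\le4^{-i}/3$ otherwise. Both margins thus have the required signs and exceed $\eta$ in absolute value. Lemma 3 proves the claim, and hence Theorem 1.

**Hardness.** Given a CNF formula in $n$ variables, identify its literals with the gates $i^\pm$. For each clause, add a gate whose margin is the number of its active literals minus $1/2$. Add an output gate whose margin is $1/2$ minus the number of inactive clause gates. If $z$ satisfies the formula, the output is active at the corresponding $\lambda$.

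Conversely, suppose that the output is active at any $\lambda>0$. By Lemma 3(i), every clause gate is active and has an active literal. Also,

$$
M_{i^+}+M_{i^-}=\sum_{k<i}4^{-k}(\sigma_{k^+}+\sigma_{k^-}-1)-\tfrac14\,4^{-i}.
$$

At the first $i$ with both literals active, this would be less than $-2\eta$, contradicting Lemma 3(i). The active literals are therefore consistent, and the formula is satisfiable. This proves Theorem 2(a).

For (b), let $j$ be the bias of the output. Take the validation sample with the $j$th unit vector as input and response $1$. Its error is $(1-\beta_j)^2$, which always equals $1$ if the formula is unsatisfiable. At a satisfying assignment, $\beta_j>0$ by Lemma 1(a). Comparison with $\beta=0$ gives $2\lambda\beta_j\le\lambda\Omega(\beta)\le1$, so $\beta_j\le3/2$ and the error is less than $1$. Padding only divides $\beta_j$ by a factor at least one. ∎

## Appendix B. Proof of Theorem 3

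**Ladders.** Let $H(a,b)=ab/(a+b)$, with $H(0,0)=0$. On the nonnegative quadrant, $H$ is concave, nondecreasing, homogeneous of degree one, and at most $\min(a,b)$.

A *ladder of height $i$* has nonnegative variables $z=(p_0,q_0,\dots,p_i,q_i)$, arranged in layers $\{p_l,q_l\}$, and functions

$$
\Phi_t(z)=t^2p_0+6q_0+\sum_{u\to v}a_{uv}H(z_u,z_v)-\sum_vd_vz_v,\qquad E_t(z)=\Phi_t(z)-p_0^2-q_0^2 .
$$

The first sum runs over the four edges from each layer to the next. The second runs over the nodes outside layer $0$. All coefficients are positive, and each such node satisfies

$$
\sum_{u:\,v\to u}a_{vu}<d_v<\sum_{u:\,u\to v}a_{uv}. \tag{B.1}
$$

The left inequality gives $E_t(z)\le C-C'\|z\|_1$ for some $C'>0$, uniformly for $0\le t\le5$. Hence $V(t)=\max E_t$ is attained.

For $t\in[2,3]$, every maximizer is positive. This is clear for layer $0$, and it follows layer by layer from the right inequality, since $\partial_bH(a,0)=1$ for $a>0$. The maximizer is also unique. Indeed, every concave term must be affine on a segment joining two maximizers. This fixes layer $0$, and strict concavity of $H(a,\cdot)$ then fixes each subsequent layer. By compactness, the maximizer $z(t)$ is continuous in $t$.

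**Lemma 4.** *For each $i\ge0$, there are a ladder of height $i$ and a number $R>0$ such that $p_i(t)-Rq_i(t)$ alternates strictly in sign on $2^i+1$ points of $[2,3]$.*

*Proof.* For $i=0$, we have $p_0=t^2/2$ and $q_0=3$. Take $R=1$ and the points $2,3$.

Assume the statement for $i$. Write $p=p_i(t)$, $q=q_i(t)$ and $x=p/(Rq)$. Between consecutive points, insert a point at which $x=1$. The function

$$
\psi(x)=\sqrt{1+x^2}\,(1+1/x)
$$

is at least $2\sqrt2$, with equality only at $x=1$. So $\psi(x(t))$ alternates around some level on the resulting $2^{i+1}+1$ points.

For small $\kappa>0$, put

$$
G=H(p,p')+R^2H(q,p')-\kappa^2p'+H(p,q')+R^{-1}H(q,q')-(1+R^{-1}-2\kappa)q' .
$$

Its maximizer in $(p',q')$ is continuous in $p,q>0$ and is determined by

$$
\Big(\frac p{p+p'}\Big)^2+R^2\Big(\frac q{q+p'}\Big)^2=\kappa^2,\qquad
\Big(\frac p{p+q'}\Big)^2+\frac1R\Big(\frac q{q+q'}\Big)^2=1+\frac1R-2\kappa .
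$$

As $\kappa\to0$, we have $\kappa p'\to\sqrt{p^2+R^2q^2}$ and $\kappa/q'\to1/p+1/(Rq)$. Thus $\kappa^2p'/q'\to\psi(x)$. Fix $\kappa$ so small that $p'/q'$ alternates around some $R'>0$ on our points.

For small $\epsilon>0$, the function $E_t+\epsilon G(p_i,q_i,p_{i+1},q_{i+1})$ defines a ladder satisfying (B.1). Since $0\le\max_{p',q'}G\le C(p_i+q_i)$, the old coordinates of its maximizer tend to $z(t)$ as $\epsilon\to0$. The new coordinates then tend to $(p',q')$. The finitely many strict inequalities persist for small $\epsilon$. ∎

Take the ladder of height $n$ and make two copies. Decrease $d_{p_n}$ by $\gamma$ in the first, and $d_{q_n}$ by $R\gamma$ in the second. Uniqueness of the maximizer gives

$$
V^{(1)}(t)-V^{(2)}(t)=\gamma\big(p_n(t)-Rq_n(t)\big)+o(\gamma).
$$

Fix a small $\gamma>0$ for which (B.1) holds and this difference alternates on points $t_0<\dots<t_{2^n}$.

**From a ladder to a regression problem.** For each copy, create one group per node and a root $o$. For a new small $\epsilon>0$, use the following features.

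| Groups | Column |
|---|---|
| $o$ | $e_1$ |
| $o,p_0$ | $e_1$ |
| $o,q_0$ | $e_1$ |
| $p_0$ | $\sqrt\epsilon\,e_2$ |
| $q_0$ | $\sqrt{6\epsilon}\,e_1$ |
| $u,v$, for each edge $u\to v$ | $\sqrt{\epsilon a_{uv}}\,e_1$ |
| $v$, for each node outside layer $0$ | $\sqrt{1-\epsilon d_v}\,e_1$ |

There are $6n+5$ features, and eight zero columns pad all groups to size five. The two disjoint copies thus have $12n+26$ features.

We use a standard variational formula (see Bach et al., 2012). Let $\Delta$ be the probability simplex on the groups. By Cauchy–Schwarz, $\Omega(\beta)^2=\inf_{z\in\Delta,\,z>0}\sum_g\|\beta_g\|_2^2/z_g$. Substituting this into $\Omega^*(c)^2=\sup_\beta\{2c^T\beta-\Omega(\beta)^2\}$ gives

$$
\Omega^*(c)^2=\sup_{z\in\Delta,\,z>0}\ \sum_jc_j^2\Big(\sum_{g\ni j}z_g^{-1}\Big)^{-1}.
$$

Let $\nu(t)$ be the dual norm of one copy at $\theta=(1,t)$. Since $H(z_o,p)=p-p^2/(z_o+p)$,

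$$
\nu(t)^2-1=\sup_{z\in\Delta,\,z>0}\Big\{\epsilon\Phi_t(z)-\frac{p_0^2}{z_o+p_0}-\frac{q_0^2}{z_o+q_0}\Big\}.
$$

The denominators are at most one, so homogeneity bounds this by $\epsilon^2V(t)\le\epsilon^2V(5)$ for $0\leq t\leq5$. For $t\in[2,3]$, giving the nodes the values $\epsilon z(t)$ and the root the remaining mass yields the lower bound $\epsilon^2V(t)-O(\epsilon^3)$. Hence $\nu^{(1)}-\nu^{(2)}$ alternates on the $t_k$ for small $\epsilon$.

The full dual norm is $\max(\nu^{(1)},\nu^{(2)})$. Lemma 2 applies, and the path attains the slopes $t_k$ at decreasing values $\lambda_k$. At each of them, one copy has dual norm less than one at $\theta^*$. Its coefficients vanish, because (2.1) gives $c^T\beta=\Omega(\beta)$ on each copy.

The other copy is nonzero, and we claim that its root is active. If not, Lemma 1(a) makes layer $0$ inactive, since its remaining features contribute $O(\epsilon)$. It then makes each later layer inactive, since

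$$
1-\epsilon d_v+\epsilon\sum_{u:\,v\to u}a_{vu}<1 .
$$

This is a contradiction. The root of the first copy therefore alternates as claimed.

**Upper bound.** Let $S=\sum_gn_g$. By (2.1), $g\in\mathcal T(\ell^2)$ with $\ell\neq0$ if and only if the following system has a real solution:

$$
X^T(y-X\beta)=\ell^2\sum_h\xi^h,\qquad \ell\,r_g\,\tau=1,
$$

$$
\beta_h=r_h^2\xi^h,\qquad\|\xi^h\|_2^2+s_h^2=w_h^2,\qquad r_hs_h=0\qquad(h\in\mathcal G).
$$

Here $\xi^h$ is supported on $h$. The equations have degree at most three in $k\le4S+2$ unknowns, including $\ell$. Such a real algebraic set has at most $3\cdot5^{k-1}$ connected components (Milnor, 1964). Thus each group survives on a union of $2^{O(S)}$ intervals. The endpoints of these intervals, over all groups, determine $2^{O(S)}$ pieces. ∎

## Appendix C. Proof of Theorem 4

We first evaluate (3.1) on the circle $\theta=(\cos\alpha,\sin\alpha)$. Define a *formula* recursively as a function

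$$
f(\alpha)=A_0+A_1\cos2\alpha+A_2\sin2\alpha+\sum_if_i(\alpha)^2,
$$

where the $A_l$ are real and the $f_i$ are formulas that are strictly positive on the circle. The sum may be empty. The *size* of $f$ is $\sum_i(1+\operatorname{size}f_i)$.

**Lemma 5.** *For every formula $f$ of size $s$, there is a tree of $s+1$ groups with two own features each, and columns depending on $\epsilon>0$ and bounded as $\epsilon\to0$, whose top group $g$ satisfies*

$$
b_g^2=w_g^2+\epsilon f+o(\epsilon)\quad\text{uniformly on the circle}.
$$

*Proof.* The shape of the formula fixes the tree, and hence the weights. By induction, realize each $f_i$ by a child $h_i$ with parameter $2w_{h_i}\sqrt\epsilon$. Since $f_i>0$, we get $(b_{h_i}-w_{h_i})_+^2=\epsilon f_i^2+o(\epsilon)$.

For small $\epsilon$, the function $w_g^2+\epsilon(A_0+A_1\cos2\alpha+A_2\sin2\alpha)$ is the restriction of a positive definite quadratic form. Write it as a sum of two squares of linear forms, take these as the own features, and apply (3.1). ∎

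Let $\mathcal C_s$ be the uniform closure of the formulas of size at most $s$. It is closed under positive scaling and under adding real constants. Moreover, $\mathcal C_s+\mathcal C_{s'}\subseteq\mathcal C_{s+s'}$, and $f^2\in\mathcal C_{s+1}$ whenever $f\in\mathcal C_s$ is strictly positive.

Say that a continuous function $\varphi$ on the circle has *cost at most $s$* if every real polynomial of degree at most two in $\varphi$ lies in $\mathcal C_s$. Every affine function of $\cos2\alpha$ has cost at most one, because

$$
\cos^22\alpha=(2+\cos2\alpha)^2-4\cos2\alpha-4,\qquad-\cos^22\alpha=(2+\sin2\alpha)^2-4\sin2\alpha-5 .
$$

The next lemma is the main step. Repeated squaring approximates a cosine, three shifted cosines cancel, and perturbing one of the three chains leaves a prescribed polynomial.

**Lemma 6.** *If $\varphi$ has cost at most $s$ and $P$ is an even polynomial of degree less than $2k$, then $P(\varphi)\in\mathcal C_{3s+O(k^2)}$. The implied constant is absolute.*

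*Proof.* Let $L\ge k$ and $a=(a_0,\dots,a_{k-1})$, and set $a_j=0$ for $j\ge k$. Define $Q_a(u)=x_0$ by

$$
x_L=-u^2,\qquad x_{j-1}=x_j+4^{-j-1}x_j^2+a_{j-1}\qquad(j=L,\dots,1). \tag{C.1}
$$

Put

$$
G_a(u)=Q_a(u)+Q_0(u+2\pi/3)+Q_0(u-2\pi/3)+6 .
$$

This is an even polynomial in $u$.

*Step 1: size.* Each step of (C.1) equals $4^{-j-1}(x_j+2\cdot4^j)^2$ plus a constant. For real $|u|\le2.5$ and $\|a\|_1\le1$, we have $x_j\ge-u^2-\|a\|_1>-8$, so the quantity being squared is positive. Therefore

$$
G_a(\epsilon\varphi)\in\mathcal C_{3s+3L}\qquad\text{if }\|a\|_1\le1\text{ and }\|\epsilon\varphi\|_\infty\le1/4. \tag{C.2}
$$

*Step 2: linearization.* Let $u$ and $a$ be complex, with $|u|\le3$ and $\|a\|_1\le1$. Define $Y_L=10$ and $Y_{j-1}=Y_j+4^{-j-1}Y_j^2$. By induction, $|x_j|+\sum_{i<j}|a_i|\le Y_j$. Since $1/Y_{j-1}\ge1/Y_j-4^{-j-1}$, we have $1/Y_j\ge1/10-1/12$. Thus $|x_j|\le60$ for all $j$ and $L$.

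By the double-angle formula, the recursion with $a=0$ has the exact solution

$$
x_j^*=4^j\big(2\cos(u/2^j)-2\big),
$$

and $x_L^*=-u^2+O(4^{-L})$. Step $j$ multiplies the difference between two bounded solutions by $1+O(4^{-j})$. Hence, at $a=0$, we have $x_j=x_j^*+O(4^{-L})$ uniformly in $j$. In particular, $Q_0(u)=2\cos u-2+O(4^{-L})$.

Let $\chi(u)=u/\sin u$. The chain rule and Viète's product give

$$
\frac{\partial Q_a}{\partial a_j}\Big|_{a=0}=\prod_{i=1}^j\cos(u/2^i)+O(4^{-L})=\frac{\chi(u/2^j)}{\chi(u)}+O(4^{-L}).
$$

Since $|Q_a|\le60$, Cauchy's estimates bound the terms of higher order in $a$ by $O(\|a\|_1^2)$ for $\|a\|_1\le1/2$. The three cosines in $G_a$ cancel, so for $|u|\le1/2$ and $\|a\|_1\le1/2$,

$$
\chi(u)G_a(u)=\sum_{j<k}a_j\,\chi(u/2^j)+O\big(\|a\|_1^2+4^{-L}\big), \tag{C.3}
$$

with an absolute constant.

*Step 3: prescribing coefficients.* For real $a$, let $\Gamma(a)\in\mathbb R^k$ list the Taylor coefficients of $1,u^2,\dots,u^{2k-2}$ in $\chi G_a$. Write $\chi(u)=\sum_l\chi_lu^{2l}$. Euler's product for the sine shows that $\chi_l\ge\pi^{-2l}$.

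The sum in (C.3) has coefficient vector $\Lambda a$, where $\Lambda_{lj}=\chi_l4^{-lj}$ for $0\le l,j<k$. Up to row scaling, this is a Vandermonde matrix whose nodes lie in $(0,1]$ and are at least $4^{-k}$ apart. Lagrange interpolation gives $\|\Lambda^{-1}\|_{1\to1}\le2^{O(k^2)}$. By (C.3) and Cauchy's estimates in $u$,

$$
\|\Lambda^{-1}\Gamma(a)-a\|_1\le A\big(\|a\|_1^2+4^{-L}\big),
$$

where $1\le A\le2^{O(k^2)}$ does not depend on $L$.

Set $r=1/(4A)$, and fix $L=O(k^2)$ with $L\ge k$ and $4^{-L}\le r^2$. If $\|\Lambda^{-1}\zeta\|_1\le r/2$, the continuous map $a\mapsto a-\Lambda^{-1}(\Gamma(a)-\zeta)$ sends the ball $\|a\|_1\le r$ into itself. By Brouwer's theorem, every sufficiently small $\zeta$ equals $\Gamma(a)$ for some $a$ in this ball.

*Step 4: rescaling.* The coefficients of $\epsilon^{2k-1}P(u/\epsilon)$ are $O(\epsilon)$. For small $\epsilon$, we can therefore choose $a$ in the ball so that

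$$
\chi(u)G_a(u)=\epsilon^{2k-1}P(u/\epsilon)+O(|u|^{2k}),\qquad|u|\le1/4 .
$$

The remainder is uniform in $\epsilon$, because $\chi G_a$ is even and uniformly bounded on $|u|\le1/2$. It follows that $\epsilon^{1-2k}G_a(\epsilon\varphi)\to P(\varphi)$ uniformly. The lemma follows from (C.2). ∎

**Many sign patterns.** Let $I$ be the arc $\arctan(2/50)\le\alpha\le\arctan(3/50)$. Let $\varphi$ be an affine function of $\cos2\alpha$ that maps $I$ onto $[-1,1]$, and let $T_D$ denote the Chebyshev polynomial of degree $D$.

Fix an integer $d\geq1$. By Lemma 6 with $k=D+1$, composing with $T_D$ for an even $D\le2^d$ turns cost $s$ into cost at most $3s+O(4^d)$. Each $T_{2^i}$ with $0\le i<d^2$ is a composition of at most $d$ such polynomials. Hence

$$
T_{2^i}(\varphi)\in\mathcal C_{O(12^d)}\qquad(0\le i<d^2).
$$

Writing $\varphi=\cos\omega$ on $I$, these functions are $\cos(2^i\omega)$. Their signs determine successive binary digits of $\omega/\pi$. So there are $2^{d^2}$ points of $I$ at which they are all nonzero and have pairwise different sign vectors. Choose formulas $f_i$ of size $O(12^d)$ with the same signs at these points.

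**The instance.** Realize each $f_i$ by Lemma 5, with a common $\epsilon$ and top group $g_i$. Make the $g_i$ the children of a root with own columns $w_oe_1$ and $w_oe_2$. By (3.1),

$$
F=\Big\{\theta:\ \|\theta\|_2^2+w_o^{-2}\sum_i(b_{g_i}-w_{g_i})_+^2\le1\Big\}.
$$

The sum is $O(\epsilon^2)$ on the unit circle and is nondecreasing along rays. So every point of $\partial F$ has norm $1-O(\epsilon^2)$. The columns are bounded, so the $b_{g_i}$ are Lipschitz in $\theta$ uniformly in $\epsilon$. Consequently, at the point of $\partial F$ with angle $\alpha$,

$$
b_{g_i}^2=w_{g_i}^2+\epsilon f_i(\alpha)+o(\epsilon).
$$

Finally, divide the second row of $X$ by $50$. The angle $\alpha$ now corresponds to the slope $t=50\tan\alpha$, and $I$ corresponds to $[2,3]$. We still have $|\theta_1|\le1$ on $F$. For $0\le t\le5$ and small $\epsilon$,

$$
\Omega^*(X^T(1,t)^T)\le(1+O(\epsilon^2))\sqrt{1.01}\le1.01 .
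$$

By Lemma 2, the path passes through all the chosen points with nonzero solutions. By (3.2), $g_i$ survives at such a point exactly when $f_i>0$ there.

We obtain $2^{d^2}$ survivor sets from $O(d^2\,12^d)$ groups with two own features each. Given $m$, we may take $d=(1-o(1))\log_2m/\log_212$. Since $(\log_212)^2<13$, the theorem follows. ∎
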